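\documentclass[10pt,a4paper,twoside,notitlepage]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\Symp}{\mathrm{Sym}_d^+}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Linear-Quadratic $N$-person and Mean-Field Games with Discounted Cost:
an Elementary Proof of Two Theorems of Priuli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Priuli's theorems on affine Nash equilibria and their
mean field limit in discounted linear-quadratic games. As in his work, the
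players are nearly identical and interact through their invariant measures, the
drift matrix is symmetric, the noise covariance and the control cost are scalar
matrices, and the cost of a player's own state is positive definite. Completing
a square solves the Riccati equation, gives the exact range of discount factors
in which it has a positive definite solution, and reduces the large population
limit to the continuity of a formula. In that range we also show that every
classical solution of the mean field system is quadratic-Gaussian, so that
uniqueness amounts to the invertibility of one matrix.\\

\n{\bf Key words:} linear-quadratic games, discounted cost, Nash equilibria,
mean field games.\\

\n{\bf AMS subject classifications:} 49N70, 49N10, 49N80, 91A23
\end{abstract}

\section{Introduction}\label{sec:intro}

\n Let $N\geq 2$ players steer their states according to
\begin{equation}\label{eq:sde}
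dX^i_t=(AX^i_t-\alpha^i_t)\,dt+\sigma\,dW^i_t\,,\qquad X^i_0=x^i\in\R^d\,,
\qquad i=1,\ldots,N\,,
\end{equation}
where the $W^i$ are independent $d$--dimensional Brownian motions. Given a
discount factor $\ell>0$, player $i$ chooses the control $\alpha^i$ so as to
minimize
\begin{equation}\label{eq:cost}
J^i:=\E\int_0^{+\infty}e^{-\ell t}\Big(\frac12(\alpha^i_t)^TR\,\alpha^i_t
+f^i(X^i_t;m^1,\ldots,m^N)\Big)\,dt\,.
\end{equation}
Here $m^j$ is the invariant measure of $X^j_t$, and $f^i(x;m^1,\ldots,m^N)$ is
obtained from a function $F^i(\xi^1,\ldots,\xi^N)$ by setting $\xi^i=x$ and
integrating against $\prod_{j\neq i}dm^j(\xi^j)$. We work under the hypotheses
of Priuli~\cite{P}, which can be written as follows.
\begin{description}
\item[(H1)] The $d\times d$ matrix $\sigma$ is invertible, $R$ is symmetric and
positive definite, and each $F^i$ is a quadratic polynomial.
\item[(H2)] The players are nearly identical: for a symmetric positive definite
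matrix $Q$, matrices $B,C_i,D_i$ and vectors $H,Z$,
\begin{align*}
F^i&=(\xi^i-H)^TQ(\xi^i-H)+\sum_{j\neq i}(\xi^i-H)^TB(\xi^j-Z)\\
&\quad+\sum_{j\neq i}(\xi^j-Z)^TC_i(\xi^j-Z)
+\sum_{j,j'\neq i,\ j\neq j'}(\xi^j-Z)^TD_i(\xi^{j'}-Z)\,.
\end{align*}
\item[(H3)] $A=A^T$, $R=r\,\Id$ and $\sigma^T\sigma=2k\,\Id$, with $r,k>0$.
\end{description}
The vector $Z$ is called $\Delta$ in~\cite{P}; we keep that symbol for the
Laplacian.

A single player with running cost $f$ leads to a Hamilton--Jacobi--Bellman (HJB)
and a Kolmogorov--Fokker--Planck (KFP) equation in $\R^d$,
\begin{equation}\label{eq:one}
\left\{
\begin{array}{l}
-k\Delta v+\dfrac1{2r}\,|\nabla v|^2-(\nabla v)^TAx+\ell v=f\\[2mm]
\Div\Big(k\nabla m+m\Big(\dfrac{\nabla v}{r}-Ax\Big)\Big)=0\\[2mm]
\int_{\R^d}m\,dx=1\,,\qquad m>0\,,
\end{array}
\right.
\end{equation}
where measures are identified with their densities. The system of $2N$ equations
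associated with the game is
\begin{equation}\label{eq:N}
(v^i,m^i)\ \mbox{ solves~\eqref{eq:one} with }\ f=f^i(\,\cdot\,;m^1,\ldots,m^N)\,,
\qquad i=1,\ldots,N\,,
\end{equation}
and the mean field system is
\begin{equation}\label{eq:MF}
(v,m)\ \mbox{ solves~\eqref{eq:one} with }\ f=\hat V[m]\,,
\end{equation}
for the limit cost $\hat V$ defined in section~\ref{sec:discounted}.

The central results of~\cite{P} are its Theorems~3.1 and~3.2. They concern
solutions with $v$ quadratic and $m$ Gaussian (QG solutions), for small $\ell$.
The first says that~\eqref{eq:N} has a unique symmetric QG solution exactly when
a certain matrix is invertible, and that this solution yields a Nash
equilibrium. The second gives the corresponding criterion for~\eqref{eq:MF},
uniqueness beyond the QG class for monotone $\hat V$ and prescribed $v(0)$, and
convergence as $N\to+\infty$ for suitably scaled costs.

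We prove both theorems in full, under the same hypotheses. The proof
in~\cite{P} treats an algebraic Riccati equation through the invariant subspaces
of a $2d\times2d$ Hamiltonian matrix and a perturbation of its spectrum.
However, if the covariance of $m$ is written as $kS^{-1}$, that equation is
$$
\Big(S+\frac\ell2\,\Id\Big)^2=\frac2r\,Q+\Big(A-\frac\ell2\,\Id\Big)^2,
$$
and a square root solves it. Existence, uniqueness among QG solutions and
convergence can all be read off the resulting formula. For uniqueness beyond the
QG class we freeze the right-hand side of~\eqref{eq:MF} and show, by an
elementary Liouville property, that~\eqref{eq:one} has only one solution. This
needs no monotonicity and no condition at infinity on $v$.

Mean field games originate in the work of Lasry and Lions~\cite{LL} and of
Huang, Caines and Malham\'e~\cite{HCM}. Stationary QG solutions appear
in~\cite{G1}, and the reduction of the present games to algebraic equations is
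due to Bardi~\cite{B}, Bardi and Priuli~\cite{BP} and Priuli~\cite{P}. The
closest precedent for our formula is the ergodic case: it is solved explicitly
under {\bf (H3)} in~\cite[section~6]{BP}, and the matrix $\sqrt{2Q+rA^2}$ is
used for it in the singular limits of~\cite{P}. Absorbing a discount by the
shift $A\mapsto A-\frac\ell2\Id$, and verifying optimality by completing a
square, are classical devices of linear-quadratic control. Our uniqueness proof
uses the Hopf--Cole change of variables for mean field games (see~\cite{LL}
and, for the version with two unknowns, Gu\'eant~\cite{G2}), taken relative to a
known solution as in a ground state transform. Liouville theorems for integrable
subharmonic functions are well known, see~\cite{Li} and, for weighted
Laplacians,~\cite{CL,WW}; we prove the easy case that we need. A closer
comparison is made in section~\ref{sec:compare}.

Section~\ref{sec:prelim} fixes the notation and states two auxiliary
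propositions. The theorems are stated in section~\ref{sec:discounted}, and all
four results are proved in section~\ref{sec:proofs}.
Section~\ref{sec:ext} collects some consequences and comments.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Matrices and square roots}

We write $M>0$, or $M\in\Symp$, when the $d\times d$ matrix $M$ is symmetric and
positive definite. Such a matrix has exactly one square root $\sqrt M$ in
$\Symp$, and $\sqrt M$ depends continuously on $M$. For $Q\in\Symp$ and $A$
symmetric we set
\begin{equation}\label{eq:Ql}
Q_\ell:=Q+\frac r2\,(A^2-\ell A)\,,\qquad\qquad
\bar\ell(Q):=\sup\{\ell\geq 0~;~Q_\ell>0\}\,.
\end{equation}
The map $\ell\mapsto Q_\ell$ is affine, $Q_0>0$, and $\Symp$ is open and convex.
Hence $\bar\ell(Q)\in(0,+\infty]$ and, for $\ell\geq0$, we have $Q_\ell>0$ if
and only if $\ell<\bar\ell(Q)$.

\subsection{Admissible strategies and Nash equilibria}\label{sec:adm}

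\begin{defn}
A measurable process $\alpha^i$ adapted to $W^i$ is \emph{admissible} if
$\E\int_0^T|\alpha^i_t|^2dt<\infty$ for all $T$ and there is a probability
measure $m^i$ with finite second moment such that
$$
\lim_{T\to+\infty}\frac1T\,\E\int_0^T P(X^i_t)\,dt=\int_{\R^d}P\,dm^i\,,
$$
locally uniformly in $x^i$, for every polynomial $P$ of degree at most $2$. An
$N$--tuple of admissible strategies is a \emph{Nash equilibrium} if no player
$i$ can lower $J^i$ by a unilateral change to another admissible strategy.
\end{defn}

\n The definition in~\cite{P} asks for bounded controls, but stabilizing affine
feedbacks are also admitted there. The class above contains both. By Gronwall's
lemma, $\E|X^i_t|^2$ is locally bounded in $t$ for each of its elements.

Denote by $\cN(\mu,\Gamma)$ the Gaussian with mean $\mu$ and covariance
$\Gamma$. Under {\bf (H3)} we have $\sigma\sigma^T=2k\,\Id$. So, for $S>0$, the
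feedback $\alpha(x)=Ax+S(x-\mu)$ gives $dX_t=-S(X_t-\mu)\,dt+\sigma\,dW_t$, and
$X_t$ has law
$$
\cN\big(\mu+e^{-tS}(X_0-\mu),\ kS^{-1}(\Id-e^{-2tS})\big)\,.
$$
These means and covariances are bounded and converge as $t\to+\infty$, locally
uniformly in $X_0$. The feedback is therefore admissible, has finite cost, and
has invariant measure $\cN(\mu,kS^{-1})$.

\subsection{The equations of a single player}

By a \emph{solution} of~\eqref{eq:one} we mean a pair of $C^2$ functions
satisfying it pointwise. In~\eqref{eq:N} and~\eqref{eq:MF} the densities must
also have finite second moments, so that the right-hand sides are defined. A
pair is \emph{QG} if
$$
v(x)=\frac12\,x^T\Lambda x+\rho^Tx+c\,,\qquad m=\cN(\mu,\Sigma^{-1})\,,
\qquad\Lambda=\Lambda^T,\quad\Sigma>0\,.
$$
A QG solution of~\eqref{eq:N} is \emph{symmetric} if $\Lambda,\rho,\mu,\Sigma$
are the same for all players; the constants $c^i$ may differ. This is the class
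considered in~\cite[Theorem~3.1]{P}.

\begin{prop}\label{prop:QG}
Let $r,k,\ell>0$, $A=A^T$, $Q>0$ and $f(x)=x^TQx-2p^Tx+f(0)$.
Then~\eqref{eq:one} has a QG solution if and only if $Q_\ell>0$. In that case
the QG solution is unique, its mean is $\mu=Q_\ell^{-1}p$, and
\begin{equation}\label{eq:formula}
\begin{gathered}
S=\sqrt{\frac2r\,Q_\ell+\frac{\ell^2}4\,\Id}\;-\frac\ell2\,\Id\,,
\qquad\qquad m=\cN(\mu,kS^{-1})\,,\\
v(x)=\frac r2\,x^T(A+S)x-r\mu^TSx+c\,,\qquad
\ell c=f(0)+kr\,\Tr(A+S)-\frac r2\,|S\mu|^2\,.
\end{gathered}
\end{equation}
\end{prop}

\n The next proposition is needed only for uniqueness outside the QG class.

\begin{prop}\label{prop:liouville}
Let $k>0$, $S>0$, $g=\cN(\mu,kS^{-1})$ and
\begin{equation}\label{eq:L}
Lh:=k\Delta h-(x-\mu)^TS\,\nabla h=\frac kg\,\Div(g\nabla h)\,.
\end{equation}
If $h\in C^2(\R^d)$ satisfies $h\geq0$, $Lh\geq0$ and $\int hg\,dx<\infty$, then
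$h$ is constant.
\end{prop}

\section{Discounted problems}\label{sec:discounted}

We begin with the $N$--person game.

\begin{thm}\label{thm:N}
Assume {\bf (H1)}--{\bf (H3)}, and let $\bar\ell:=\bar\ell(Q)$ and
$\cB_\ell:=Q_\ell+\frac{N-1}2B$. For $0<\ell<\bar\ell$, the system~\eqref{eq:N}
has exactly one symmetric QG solution if and only if $\cB_\ell$ is invertible.
For $\ell\geq\bar\ell$ it has none.

For every symmetric QG solution and all initial positions, the feedbacks
$\overline\alpha^i=\nabla v^i/r$, which are affine and independent of $i$, form
a Nash equilibrium of~\eqref{eq:sde}--\eqref{eq:cost}, with costs
$J^i=v^i(x^i)$.
\end{thm}

To state the second theorem, let $\theta=(Q,G,C,D)$ be a quadruple of matrices.
For a probability measure $m$ with mean $\mu$ and covariance $\Gamma$ put
\begin{equation}\label{eq:V}
\begin{split}
V_\theta[m](x)&:=(x-H)^TQ(x-H)+(x-H)^TG(\mu-Z)\\
&\qquad+\Tr(C\Gamma)+(\mu-Z)^T(C+D)(\mu-Z)\,.
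\end{split}
\end{equation}
Integrating the expression in {\bf (H2)} term by term gives
\begin{equation}\label{eq:theta}
f^i(\,\cdot\,;m,\ldots,m)=V_{\theta^i}[m]\,,\qquad
\theta^i:=\big(Q,\,(N-1)B,\,(N-1)C_i,\,(N-1)(N-2)D_i\big)\,.
\end{equation}
In the large population limit $A,\sigma,R,H,Z,\ell$ stay fixed, while the cost
matrices depend on $N$ and satisfy, for each $i$,
\begin{equation}\label{eq:scale}
Q^N\to\hat Q\,,\qquad(N-1)B^N\to\hat B\,,\qquad(N-1)C^N_i\to\hat C\,,\qquad
(N-1)^2D^N_i\to\hat D\,.
\end{equation}
The operator in~\eqref{eq:MF} is $\hat V:=V_{\hat\theta}$, with
$\hat\theta:=(\hat Q,\hat B,\hat C,\hat D)$. It is the operator of~\cite{P},
where $B$ and $\hat B$ are tacitly symmetric. We do not use that symmetry.

\begin{thm}\label{thm:MF}
Let $r,k>0$, $A=A^T$ and $\hat Q>0$. Set $\hat\ell:=\bar\ell(\hat Q)$ and
$\cB^\infty_\ell:=\hat Q_\ell+\frac12\hat B$. For $\ell\geq\hat\ell$ the
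system~\eqref{eq:MF} has no QG solution. For $0<\ell<\hat\ell$ the following
hold.
\begin{description}
\item[{\it (a)}] {\bf [QG solutions]} The system~\eqref{eq:MF} has exactly one
QG solution if and only if $\cB^\infty_\ell$ is invertible.
\item[{\it (b)}] {\bf [Uniqueness]} Every solution of~\eqref{eq:MF} is QG.
Hence~\eqref{eq:MF} has exactly one solution whenever $\cB^\infty_\ell$ is
invertible, and in particular when $\hat B\geq0$.
\item[{\it (c)}] {\bf [Convergence]} Let $\cB^\infty_\ell$ be invertible and let
$(v,m)$ solve~\eqref{eq:MF}. Consider a sequence of $N$--person games satisfying
{\bf (H1)}--{\bf (H3)} and~\eqref{eq:scale}. For large $N$ the
system~\eqref{eq:N} has exactly one symmetric QG solution $(v^i_N,m^i_N)$. For
each $i$, as $N\to+\infty$, we have $v^i_N\to v$ in $C^1_{loc}(\R^d)$,
$\mathrm D^2v^i_N\to\mathrm D^2v$ uniformly on $\R^d$, and $m^i_N\to m$
uniformly on $\R^d$ together with all derivatives.
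\end{description}
\end{thm}

\begin{rem}
These statements contain Theorems~3.1 and~3.2 of~\cite{P}. There the thresholds
are only shown to exist, and {\it (b)} assumes $\hat B\geq0$ and prescribes
$v(0)$. By~\eqref{eq:Ql}, the thresholds are infinite exactly when $A\leq0$.
\end{rem}

\section{Technical proofs}\label{sec:proofs}

\n{\bf Proof of Proposition~\ref{prop:QG}.} Let $(v,m)$ be a QG pair. Put
$S:=k\Sigma>0$ and $y:=x-\mu$, so that $k\nabla m=-mSy$.

\smallskip

\n{\it Step 1: the KFP equation.} Write $\nabla v/r-Ax-Sy=Ky+b$, where
$K=\Lambda/r-A-S$ is symmetric. The KFP equation is $\Div\big(m(Ky+b)\big)=0$,
that is,
$$
k\,\Tr K=y^TSKy+y^TSb\qquad\mbox{for all }y\in\R^d\,.
$$
The linear terms give $b=0$. The quadratic terms, evaluated at an eigenvector
$y$ of $K$ with eigenvalue $\kappa$, give $\kappa\,y^TSy=0$; so $K=0$. Thus the
KFP equation holds if and only if
\begin{equation}\label{eq:grad}
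\nabla v=r(Ax+Sy)\,.
\end{equation}

\n{\it Step 2: the HJB equation.} Given~\eqref{eq:grad}, the HJB equation reads
$$
-kr\,\Tr(A+S)+\frac r2\big(|Sy|^2-|Ax|^2\big)+\ell v=f\,.
$$
It holds if and only if the two sides agree at $x=0$, which is the formula for
$\ell c$ in~\eqref{eq:formula}, and have the same gradient, which means
$\frac r2(S^2+\ell S)(x-\mu)=Q_\ell x-p$ for all $x$. The latter condition is
equivalent to
$$
\frac r2\,(S^2+\ell S)=Q_\ell\,,\qquad\qquad Q_\ell\,\mu=p\,.
$$
Since $S>0$, the first equation forces $Q_\ell>0$. Written as
$(S+\frac\ell2\Id)^2=\frac2rQ_\ell+\frac{\ell^2}4\Id$, it also forces the value
of $S$ in~\eqref{eq:formula}. Conversely, if $Q_\ell>0$, all eigenvalues of the
square root in~\eqref{eq:formula} exceed $\ell/2$. Then $S>0$,
and~\eqref{eq:formula} defines a QG solution.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:N}.} {\it Step 1: existence and uniqueness.}
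If $m$ has mean $\mu$, then $f=V_\theta[m]$ has the form required in
Proposition~\ref{prop:QG}, with $p=QH-\frac12G(\mu-Z)$. So a QG pair $(v,m)$
solves~\eqref{eq:one} with $f=V_\theta[m]$ if and only if $Q_\ell>0$, the
formulas~\eqref{eq:formula} hold, and
\begin{equation}\label{eq:mean}
\Big(Q_\ell+\frac12\,G\Big)\mu=QH+\frac12\,GZ\,.
\end{equation}
In~\eqref{eq:formula} the matrix $S$ depends only on the data, and $\mu$
determines in turn $m$, $f$ and $v$. Now take $\theta=\theta^i$, as
in~\eqref{eq:theta}. Neither $S$ nor~\eqref{eq:mean} depends on $i$. Hence
there is no symmetric QG solution for $\ell\geq\bar\ell$, while for
$\ell<\bar\ell$ such solutions correspond bijectively to the solutions $\mu$ of
the linear system~\eqref{eq:mean}. The matrix of this system is $\cB_\ell$.

\smallskip

\n{\it Step 2: the Nash property.} By~\eqref{eq:grad},
$\overline\alpha^j(x)=Ax+S(x-\mu)$. By section~\ref{sec:adm}, this feedback is
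admissible, has finite cost and has invariant measure $m^j$. Let the players
$j\neq i$ use it, and let player $i$ use any admissible $\alpha$ with
$J^i<+\infty$. The function $f^i$ does not involve $m^i$, so it does not depend
on $\alpha$. Dropping the index $i$, It\^o's formula and the HJB equation give
\begin{align*}
&\E\int_0^Te^{-\ell t}\Big(\frac r2|\alpha_t|^2+f(X_t)\Big)dt
+e^{-\ell T}\,\E\,v(X_T)\\
&\qquad\qquad=v(X_0)+\frac r2\,\E\int_0^Te^{-\ell t}
\big|\alpha_t-\overline\alpha(X_t)\big|^2dt\,.
\end{align*}
(The stochastic integral has zero mean because $\nabla v$ is affine.) As $Q>0$,
we have $f(x)\geq\ve|x|^2-1/\ve$ for some $\ve>0$. Finiteness of the cost then
implies $\int_0^\infty e^{-\ell t}\,\E|X_t|^2dt<\infty$, so
$e^{-\ell T}\,\E\,v(X_T)\to0$ along some sequence $T\to+\infty$. Passing to the
limit along it, we get $J^i\geq v^i(x^i)$, with equality for
$\alpha=\overline\alpha^i$.~~$\diamond$

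\medskip

\n{\bf Proof of Proposition~\ref{prop:liouville}.} The function
$\psi:=h+e^{-h}$ is integrable against $g$, and
$$
L\psi=(1-e^{-h})\,Lh+ke^{-h}|\nabla h|^2\geq ke^{-h}|\nabla h|^2\,.
$$
Take $\chi\in C^\infty_c(\R^d)$ nonnegative and equal to $1$ near $0$. Let
$\chi_n(x):=\chi(z)$ with $z=(x-\mu)/n$. The functions
$L\chi_n=kn^{-2}\Delta\chi(z)-z^TS\,\nabla\chi(z)$ are uniformly bounded and
tend to $0$ pointwise. Integrating by parts twice and using dominated
convergence,
$$
k\int\chi_n\,e^{-h}|\nabla h|^2g\,dx\leq\int\chi_n\,(L\psi)\,g\,dx
=\int\psi\,(L\chi_n)\,g\,dx\longrightarrow0\,.
$$
By Fatou's lemma, $\nabla h\equiv0$.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:MF}.} {\it Step 1: part (a).} Step~1 in the
proof of Theorem~\ref{thm:N}, with $\theta=\hat\theta$, gives {\it (a)} and the
statement for $\ell\geq\hat\ell$.

\smallskip

\n{\it Step 2: part (b).} Let $(v,m)$ solve~\eqref{eq:MF} and fix
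$f:=\hat V[m]$. Since $\hat Q_\ell>0$, Proposition~\ref{prop:QG} provides a QG
solution $(u,g)$ of~\eqref{eq:one} with this same $f$. Write
$g=\cN(\mu,kS^{-1})$, so that $\nabla u/r-Ax=S(x-\mu)$, and let $L$ be the
operator~\eqref{eq:L}. To show that $(v,m)=(u,g)$, set
$$
w:=\frac{u-v}{2kr}\,,\qquad\qquad\varphi:=e^w\,,\qquad\qquad
h:=\frac m{g\,\varphi}\,.
$$
Subtracting the two HJB equations gives $Lw+k|\nabla w|^2=\ell w$. Moreover
$$
k\nabla m+m\Big(\frac{\nabla v}r-Ax\Big)=kg\,(\varphi\nabla h-h\nabla\varphi)\,,
$$
so the KFP equation for $m$ says that $\varphi\,Lh=h\,L\varphi$. Therefore
\begin{equation}\label{eq:HC}
L\varphi=\ell w\varphi\,,\qquad\qquad Lh=\ell wh\,.
\end{equation}
We apply Proposition~\ref{prop:liouville} twice. The function
$\zeta:=(1-\varphi)_+^3$ is of class $C^2$, takes values in $[0,1]$, and
satisfies
$$
L\zeta=-3\ell\,(1-\varphi)_+^2\,w\varphi+6k\,(1-\varphi)_+|\nabla\varphi|^2\geq0\,,
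$$
with strict inequality wherever $w<0$. By the proposition $\zeta$ is constant.
So $L\zeta\equiv0$, and thus $w\geq0$ everywhere. It follows that $Lh\geq0$ and
$\int hg\,dx=\int me^{-w}dx\leq1$, so $h$ is a positive constant.
Then~\eqref{eq:HC} gives $w\equiv0$. Hence $v=u$ and $m=hg$, and $h=1$ because
$m$ and $g$ have unit mass.

Thus every solution is QG, and the rest of {\it (b)} follows from {\it (a)}.
Indeed, if $\hat B\geq0$, then $x^T\cB^\infty_\ell x>0$ for $x\neq0$, so
$\cB^\infty_\ell$ is invertible.

\smallskip

\n{\it Step 3: part (c).} By~\eqref{eq:scale}, the quadruples $\theta^i$ of the
$N$--person games tend to $\hat\theta$. Positive definiteness and invertibility
are open conditions, so Theorem~\ref{thm:N} gives a unique symmetric QG solution
for large $N$. The formulas~\eqref{eq:formula}, \eqref{eq:V}
and~\eqref{eq:mean} express $S$, $\mu$ and $c$ as continuous functions of
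$\theta$ near $\hat\theta$. Hence $S_N\to S$, $\mu_N\to\mu$ and $c^i_N\to c$.
So the coefficients of the quadratic polynomial $v^i_N$ converge to those of
$v$, which proves the claims on $v^i_N$. The Fourier transforms
$\exp(-\mathrm i\,\xi^T\mu_N-\frac k2\,\xi^TS_N^{-1}\xi)$ of $m^i_N$ converge
pointwise to that of $m$, and are bounded by $e^{-\ve|\xi|^2}$ for a fixed
$\ve>0$. By Fourier inversion and dominated convergence, $m^i_N$ and all its
derivatives converge uniformly.~~$\diamond$

\section{Extensions and open problems}\label{sec:ext}

\subsection{Solutions which are not symmetric}

Assume {\bf (H1)}--{\bf (H3)} and $0<\ell<\bar\ell$. Step~2 of the last proof
applies to each player in~\eqref{eq:N} separately, since $f^i$ always has
quadratic part $x^TQx$. So all solutions of~\eqref{eq:N} are QG, and by
Proposition~\ref{prop:QG} they correspond bijectively to the solutions of
$$
Q_\ell\,\mu^i+\frac12\,B\sum_{j\neq i}(\mu^j-Z)=QH\,,\qquad i=1,\ldots,N\,.
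$$
The matrix of this system acts as $\cB_\ell$ on the subspace
$\mu^1=\cdots=\mu^N$, and as $Q_\ell-\frac12B$ in each component on the subspace
$\sum_i\mu^i=0$. Thus~\eqref{eq:N} has exactly one solution, with no restriction
on its form, if and only if both matrices are invertible. In particular, the
word ``symmetric'' cannot be dropped from Theorem~\ref{thm:N}.

\subsection{Small and large discount factors}

Assume {\bf (H1)}--{\bf (H3)}, \eqref{eq:scale}, $\hat Q>0$, and that
$\cB^\infty_0$ is invertible. The formulas for $S$, $\mu$ and $\ell c$ are then
continuous in $(\ell,\theta)$ near $(0,\hat\theta)$. Consequently
$v^i-v^i(0)$ and $m^i$, in the topologies of Theorem~\ref{thm:MF}{\it (c)}, and
the numbers $\ell v^i(0)$ converge as $\ell\to0^+$ and $N\to+\infty$. The limits
are the same whether taken jointly or in either order
(compare~\cite[Theorem~4.1]{P}). We do not revisit the other singular limits
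of~\cite{P}, which concern the ergodic cost.

For $\ell\geq\hat\ell$ there is no Gaussian reference solution, and our argument
does not decide whether~\eqref{eq:MF} has solutions of another form.

\subsection{Comparison with previous proofs}\label{sec:compare}

The only earlier proof of the two theorems that we know is the one in~\cite{P}.
For Theorem~\ref{thm:N} it uses three results of~\cite{LR} on Riccati equations
and invariant subspaces, a theorem on the inertia of a product of symmetric
matrices, and a perturbation of the Hamiltonian spectrum from $\ell=0$. Here the
last four sentences of the proof of Proposition~\ref{prop:QG} replace all of
these. For the mean field limit, \cite{P} derives upper and lower spectral
bounds uniform in $N$, extracts a subsequence and identifies its limit. Here the
limit is taken directly in~\eqref{eq:formula}. The simplification rests on
{\bf (H3)}, which is also assumed in~\cite{P} and makes the coefficients of
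$S^2$ and $S$ scalar.

For Theorem~\ref{thm:MF}{\it (b)}, \cite{P} refers to the monotonicity argument
of Lasry and Lions without carrying it out. In the discounted system that
argument produces the extra term $\ell\int(v_1-v_2)(m_1-m_2)\,dx$. On the torus
its sign follows from the Gibbs form of the densities, as written out by
H\"ofer~\cite[Proposition~3.2]{H}. On $\R^d$ one would also have to justify that
form, and the integrations by parts, for solutions of unknown growth. In our
proof the only integration by parts is the compactly supported one in
Proposition~\ref{prop:liouville}.

\begin{thebibliography}{99}

\bibitem{B} M.~Bardi, Explicit solutions of some linear-quadratic mean field
games, \emph{Netw. Heterog. Media} {\bf 7} (2012), 243--261.

\bibitem{BP} M.~Bardi and F.~S.~Priuli, Linear-quadratic $N$-person and
mean-field games with ergodic cost, \emph{SIAM J. Control Optim.} {\bf 52}
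(2014), 3022--3052; arXiv:1401.1421.

\bibitem{CL} N.~Charalambous and Z.~Lu, The $L^1$ Liouville property on weighted
manifolds, arXiv:1402.6170.

\bibitem{G1} O.~Gu\'eant, A reference case for mean field games models,
\emph{J. Math. Pures Appl.} {\bf 92} (2009), 276--294.

\bibitem{G2} O.~Gu\'eant, Mean field games equations with quadratic Hamiltonian:
a specific approach, \emph{Math. Models Methods Appl. Sci.} {\bf 22} (2012),
1250022.

\bibitem{H} F.~H\"ofer, Convergence of potential mean-field games via Lyapunov
methods, arXiv:2604.17639.

\bibitem{HCM} M.~Huang, P.~E.~Caines and R.~P.~Malham\'e, Large-population
cost-coupled LQG problems with nonuniform agents: individual-mass behavior and
decentralized $\ve$-Nash equilibria, \emph{IEEE Trans. Automat. Control}
{\bf 52} (2007), 1560--1571.

\bibitem{LR} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations},
Oxford University Press, 1995.

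\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.}
{\bf 2} (2007), 229--260.

\bibitem{Li} P.~Li, Uniqueness of $L^1$ solutions for the Laplace equation and
the heat equation on Riemannian manifolds, \emph{J. Differential Geom.} {\bf 20}
(1984), 447--457.

\bibitem{P} F.~S.~Priuli, Linear-quadratic $N$-person and mean-field games:
infinite horizon games with discounted cost and singular limits, \emph{Dyn.
Games Appl.} {\bf 5} (2015), 397--419. Numbering and comments refer to the
version arXiv:1403.4090.

\bibitem{WW} J.-Y.~Wu and P.~Wu, Heat kernel on smooth metric measure spaces
with nonnegative curvature, arXiv:1401.6155.

\end{thebibliography}

\end{document}
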